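# Scheduling with Time-Dependent Utilities: Exact Fairness and Near-Optimal Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a single machine shared by agents who each own one job, available at time zero. Each agent's utility is an arbitrary non-negative, non-increasing function of its completion time. A schedule is fair if it maximizes the minimum utility. One fair schedule is easy to find, but two fair schedules can differ in total utility by an unbounded factor.

We give a deterministic polynomial-time approximation scheme for the most efficient fair schedule. For every fixed $\varepsilon>0$, it returns an exactly fair schedule with at least $1-\varepsilon$ times the largest total utility of any fair schedule. The same holds under arbitrary individual utility guarantees or hard deadlines, provided they can be met. The problem contains both unsplittable flow on a path and the generalized incremental knapsack problem, and it has no efficient approximation scheme unless FPT = W[1]. We extend the result to a fixed number of agents with many jobs each, and to lotteries over fair schedules.

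## 1 Introduction

A scheduler who serves several agents on one machine is usually asked for two things: no agent should be treated much worse than necessary, and the machine should produce as much value as possible. The tension between these demands has accompanied multi-agent scheduling since Baker and Smith (2003) and Agnetis et al. (2004).

Nicosia, Pacifici and Pferschy (2026) study it in a general model, where each job is an agent whose utility may be any non-increasing function of its completion time. They show that a greedy rule maximizes the minimum utility, that maximizing total utility is strongly NP-hard, and that the two objectives can be arbitrarily far apart.

In this work we pursue the two objectives together. The minimum utility is often fixed by one unfortunate agent and says little about how the others should be ordered. A scheduler committed to fairness therefore still has to ask which fair schedule is the most efficient. The difficulty is that fairness is a hard constraint. A job that contributes little cannot be moved to the end, and a delay of one time unit may destroy an agent's entire utility.

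We obtain the following results for a single machine without release dates.

- We give a deterministic polynomial-time approximation scheme (PTAS) for maximizing total non-negative utility over the fair schedules. It also accepts any other attainable individual guarantees, and it meets them exactly.
- We show that the exponent of the running time must depend on $\varepsilon$, unless FPT = W[1].
- For a fixed number of agents with many jobs each, we approximate every attainable vector of gains over the guaranteed utilities. With lotteries, we do so in expectation for any number of agents, while every outcome meets the guarantees.

Section 3 states the main results precisely and gives the plan of the paper.

## 2 Related literature

We first review work on fairness, then scheduling with general objective functions, and finally the flow problem on which our approach is built.

The greedy rule of Nicosia et al. (2026) is a form of the algorithm of Lawler (1973). The same authors prove that maximizing total utility under deadlines is strongly NP-hard even for linear utilities. The loss of efficiency caused by fairness has mostly been studied through worst-case bounds (Bertsimas et al., 2011; Agnetis et al., 2019). Our aim is to nearly minimize this loss on each instance.

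Without fairness constraints, maximizing total utility is the generalized incremental knapsack problem (Faenza et al., 2020, Lemma 2.2). Those authors give a polynomial-time $(1/2-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. Aouad and Segev (2020) give a PTAS when all utilities are multiples of one function.

For minimizing a sum of non-decreasing costs, Cheung et al. (2017) obtain the ratio $4+\varepsilon$ and Antoniadis et al. (2017) a quasi-polynomial scheme. Such ratios do not carry over to utility maximization. We do borrow from this line of work the representation of due-date changes by intervals (Bansal and Pruhs, 2014; Höhn et al., 2014).

If every utility drops only once before its deadline, our problem becomes unsplittable flow on a path (UFP). Bansal et al. (2006) gave a quasi-polynomial scheme for UFP, Batra et al. (2015) a PTAS for a bounded range of profit densities, and Grandoni et al. (2022) a PTAS for the general case.

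General utilities lead to UFP with *bags* of mutually exclusive alternatives. That problem has an $O(\log n/\log\log n)$-approximation (Grandoni et al., 2015) and is APX-hard (Spieksma, 1999; Armbruster et al., 2025). We show that it has a PTAS when the alternatives in each bag have equal demand and share a point. To our knowledge, no approximation scheme was known for this case.

Our proof does not use the scheme of Grandoni et al. (2022). It does use density classes and step profiles as in Bansal et al. (2006), the creation of slack due to Grandoni et al. (2017), and randomly shifted nested grids as in Arora (1998). The main step is Theorem 7, where distance on the grids is measured by the profit of the optimal solution itself.

## 3 Problem statement

Jobs $1,\dots,n$ have positive integer processing times $p_j$, encoded in binary, with sum $P$. They are processed without preemption or idle time, starting at time zero. Job $j$ has a non-increasing utility $u_j:\{1,\dots,P\}\to\mathbb Z_{\ge0}$, given in any form that can be evaluated in time polynomial in the input size $|I|$. Table 1 collects the notation.

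| Symbol | Meaning |
|---|---|
| $C_j(\sigma)$ | completion time of job $j$ in schedule $\sigma$ |
| $u_{\min}(\sigma)$, $u_{\rm sum}(\sigma)$ | minimum and total utility in $\sigma$ |
| $u_F$ | largest value of $u_{\min}$; a schedule attaining it is *fair* |
| $\bar d_j\le P$ | hard deadline of job $j$ |
| $s_j(\sigma)=u_j(C_j(\sigma))-u_j(\bar d_j)$ | *surplus* of job $j$ |

*Table 1: Notation.*

In three-field notation, our problem is $1\mid u_j\ge u_F\mid\sum u_j$. An arbitrary fair schedule can be a very poor solution. Take two unit jobs with $u_1\equiv1$ and $u_2(t)=2+H(2-t)$. Both orders are fair. The greedy rule places last the job with the highest utility at time $P$, which gives total utility $3$. The other order gives $H+3$.

### 3.1 Guarantees as deadlines

A guarantee $u_j\ge\lambda_j$ is equivalent to the deadline $\bar d_j=\max\{t\le P:u_j(t)\ge\lambda_j\}$, which binary search finds. A schedule is *admissible* if it meets all deadlines. We assume throughout that one exists, which the earliest due date (EDD) rule can check.

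### 3.2 Summary of contributions

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2]$, a deterministic algorithm computes an admissible schedule whose total surplus is at least $1-\varepsilon$ times that of any admissible schedule. Its running time is $|I|^{(1/\varepsilon)^{O(1/\varepsilon^2)}}$.*

Total utility is total surplus plus a non-negative constant, and Lawler's algorithm computes $u_F$. Hence we obtain the following.

**Corollary 2.** *Problem $1\mid u_j\ge u_F\mid\sum u_j$ has a deterministic PTAS. So does the maximization of $u_{\rm sum}$ under any jointly attainable guarantees $u_j\ge\lambda_j$.*

A common guarantee $\lambda\in[0,u_F]$ selects any point of the trade-off between fairness and efficiency. The end point $\lambda=0$ is the generalized incremental knapsack problem.

The next result, proved in the Appendix, limits how far the running time can be improved.

**Theorem 3.** *Unless FPT = W[1], problem $1\mid u_j\ge u_F\mid\sum u_j$ has no approximation scheme with running time $f(\varepsilon)|I|^{O(1)}$ for a computable $f$, even if each utility takes at most three values.*

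Section 4 turns the scheduling problem into a flow problem. Section 5 describes the structure of near-optimal solutions, and Section 6 uses it to prove Theorem 1. Section 7 treats multi-job agents and lotteries.

Throughout, $K\ge10$ is an integer that controls the accuracy, and
$$B=K^K,\quad M=8K+2,\quad \Gamma=24MBK,\quad A=8\Gamma,\quad \Delta=16A^KBK,\quad \Theta=2\Delta^2+1 .$$

## 4 Reduction to a flow problem

### 4.1 Anchored bags

An instance of **Anchored Flow** has points $1,\dots,N$ with integer capacities $c(t)\ge0$, and a set $\mathcal T$ of tasks. A *run* is a set of consecutive points. Task $k$ has a non-empty run $I_k$, a positive integer demand $p_k$ and a positive integer profit $w_k$. The tasks are partitioned into bags, and *the tasks of a bag have the same demand and contain a common point*.

For $S\subseteq\mathcal T$, let $p(S)$ and $w(S)$ be its total demand and profit, and let $S(t)=\{k\in S:t\in I_k\}$. The set $S$ is *feasible* if it has at most one task per bag and $p(S(t))\le c(t)$ for all $t$. The goal is to maximize $w(S)$. UFP is the case of singleton bags.

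**Lemma 4.** *In polynomial time one can build an instance of Anchored Flow, with one bag per job, such that:*

1. *every feasible set yields an admissible schedule in which the surplus of each job is at least the profit selected from its bag;*
2. *every admissible schedule $\sigma$ yields a feasible set with profit at least $(1-1/K)s_j(\sigma)$ from the bag of each job $j$.*

*Proof.* For each job $j$ and each integer $e\ge0$ with $(1+1/K)^e\le u_j(1)-u_j(\bar d_j)$, find the last date $d$ at which the surplus is at least $(1+1/K)^e$. Note that $d<\bar d_j$. The points are all these dates and all deadlines, in increasing order.

For each date $d$ of job $j$, create a task with demand $p_j$ and profit $u_j(d)-u_j(\bar d_j)$, consisting of the points in $[d,\bar d_j)$. All tasks of $j$ contain the last point before $\bar d_j$. The point at time $t$ has capacity $t-\sum_{j:\bar d_j\le t}p_j\ge0$.

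Given at most one task per job, let $d_j$ be the date of the task of $j$, or $\bar d_j$ if there is none. The EDD schedule meets these dates if and only if $\sum_{j:d_j\le t}p_j\le t$ at every point. These are exactly the capacity constraints, which proves (1).

For (2), give each job with positive surplus the task of the largest $e$ with $(1+1/K)^e\le s_j(\sigma)$. Then $\sigma$ meets the selected dates, so the set is feasible. ∎

### 4.2 Density classes

An instance is *graded* if there are numbers $\rho_i=\rho_1/B^{i-1}$, $i=1,\dots,r$, and each task has a *class* $i(k)$, constant on each bag, with
$$\rho_{i(k)}/B\le w_k/p_k\le\rho_{i(k)}. \tag{1}$$
Thus classes with a smaller index earn more per unit of demand.

**Lemma 5.** *By deleting tasks and splitting bags, one can build in polynomial time $K$ graded instances such that:*

1. *every feasible set $S$ retains profit at least $(1-1/K)w(S)$ in one of them;*
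2. *in a feasible set of any of them, the best selected task of each original bag carries at least a fraction $1-1/K$ of the profit selected from that bag.*

*Proof.* For $\theta\in\{0,\dots,K-1\}$, delete the tasks with $\lfloor\log_K(w_k/p_k)\rfloor\equiv\theta\pmod K$. Each task is deleted for exactly one $\theta$, which gives the first claim.

The remaining densities lie in ranges $[K\rho/B,\rho)$ with $\rho\in\{K^\theta B^z:z\in\mathbb Z\}$. Take these ranges as classes, from the highest occupied one to the lowest. Their number is polynomial. Split every bag by class.

Two tasks of an original bag have equal demand. If their classes differ, their profits therefore differ by a factor of at least $K$. The second claim follows by summing a geometric series. ∎

## 5 Structure of near-optimal solutions

Fix a graded instance and a feasible set $S$, and write $W=w(S)$. We show that after removing little profit from $S$, the path can be cut more and more finely as the classes are processed. At each stage, few tasks of the remaining classes cross a cut. Between two cuts, the processed classes fit under a step function with few steps. Nothing in this section has to be computed.

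### 5.1 Slack and the structure theorem

We first free some capacity at every point. The following is a version of the slack lemma of Grandoni et al. (2017). It is proved in the Appendix.

**Lemma 6.** *There are a function $q$ on the points, with values in $\{0,1,2,4,8,\dots\}$, and a set $R\subseteq S$ with $w(R)\le W/K$, such that $p(R(t))\ge q(t)$ for every $t$. Moreover, for every real $y\ge q(t)$,*
$$|\{k\in S(t):p_k>y\}|\le M,\qquad \sum_{k\in S(t):\,p_k\le y}p_k\le My. \tag{2}$$

We add two dummy points $0$ and $N+1$, with $q=0$. A *cell* of a point set $V$ is a maximal non-empty run in $\{1,\dots,N\}\setminus V$. The *neighbors* of a non-empty run $X$ are the points just before and just after it, and its *height* is $h(X)=\min_{t\in X}q(t)$.

**Theorem 7.** *There are a set $S'\subseteq S$ with $w(S')\ge(1-6/K)W$ and point sets $U_1\subseteq\dots\subseteq U_r$ and $G_1\subseteq\dots\subseteq G_r$, with $U_i\subseteq G_i$, that have the following properties.*

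*(a) Every point of $U_i$ lies in at most $M$ tasks of $S'$ of class at least $i$.*

*(b) Every cell of $U_i$ contains at most $\Delta^2$ points of $G_i$.*

*(c) Let $\hat I_k$ be the union of $I_k$ and the cells of $G_{i(k)}$ that meet it. For every $t$ we have $p(S'(t))\le c(t)-q(t)$, and the tasks $k\in S'$ with $t\in\hat I_k\setminus I_k$ have total demand at most $q(t)/2$.*

The rest of this section proves the theorem. We obtain $S'$ by deleting $R$ and the tasks caught by four rules, D1 to D4. All quantities are defined from the original set $S$.

Each task of $S$ has two *ends*, located at the first and last point of its run. An end $a$ inherits the demand $p_a$, the profit $w_a$ and the class $i(a)$ of its task. For non-negative weights $\mu$ on the points, $\|\mu\|$ denotes their sum.

### 5.2 Cuts at points of small slack

A *record* of a point $v$ is a point whose $q$-value is smaller than that of $v$ and of all points between the two. A point set is *closed* if it contains all non-dummy records of its members. Unions of closed sets are closed.

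If $X$ is a cell of a closed set, then
$$\text{both neighbors of }X\text{ have }q\text{-value at most }h(X). \tag{3}$$
Otherwise a neighbor would have a record inside $X$.

**Lemma 8.** *For any non-negative weights $\mu$, there is a closed set $V$ that contains all points of $\{1,\dots,N\}$ with $q=0$, has $\sum_{v\in V}q(v)\le6\|\mu\|/\Gamma$, and satisfies $\mu(X)\le\Gamma h(X)$ for each of its cells $X$.*

*Proof.* Start with all points, and scan those with $q>0$ in non-increasing order of $q$. When $v$ is scanned, let $X_v$ be the cell that its removal would create. Its other points were scanned earlier, so $h(X_v)=q(v)$. Remove $v$ if $\mu(X_v)\le\Gamma q(v)$. Every cell then satisfies the required inequality.

If a scanned point $v$ is kept, then $q(v)<\mu(X_v)/\Gamma$, and $X_v$ contains no other kept point. Hence each point lies in at most two such runs $X_v$, and the $q$-values of the kept points sum to at most $2\|\mu\|/\Gamma$.

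Now add all non-dummy records of kept points. On either side of $v$, their positive values are distinct powers of two below $q(v)$, so the sum at most triples. Cells only shrink, so their inequality is preserved. A record of a record of $v$ is again a record of $v$, so the set is closed. ∎

Let $\mu_i$ put weight $p_a$ at the location of every end $a$ of class at most $i$. Let $V^{(i)}$ be the set that Lemma 8 gives for $\mu_i$, and put $V_i=V^{(1)}\cup\dots\cup V^{(i)}$. Every cell $X$ of $V_i$ satisfies (3) and
$$\mu_i(X)\le\Gamma h(X). \tag{4}$$

**Rule D1.** Delete $k$ if it contains a point $v\in V_{i(k)}$ with $p_k\le q(v)$.

Such a point lies in $V^{(i)}$ for some $i\le i(k)$. By (1) and (2), the profit deleted on account of $v\in V^{(i)}$ is at most $\rho_iMq(v)$. Moreover,
$$\sum_i\rho_i\|\mu_i\|=2\sum_{k\in S}p_k\sum_{i\ge i(k)}\rho_i\le4\sum_{k\in S}p_k\rho_{i(k)}\le4BW .$$
So D1 costs at most $24MBW/\Gamma=W/K$.

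### 5.3 Levels

An end $a$ is *loose* if it is not located in $V_{i(a)}$. It then lies in a cell $X_a$ of $V_{i(a)}$, and $h(X_a)\ge1$.

For a shift $\theta\in\{0,\dots,K-1\}$, put $\tau_\ell=A^{K\ell+\theta}$ for $\ell\in\mathbb Z$. A point $t$ is *$\ell$-low* if $q(t)\le\tau_\ell$. A cell $X$ of some $V_i$ has *level* $\ell$ if $\tau_{\ell-1}<h(X)\le\tau_\ell$. Define
$$E_\ell=\{\text{loose ends }a:\ \tau_{\ell-1}<h(X_a)\le\tau_\ell/A\}.$$

**Rule D2.** Delete $k$ if it has a loose end that belongs to no $E_\ell$.

Each loose end is left out for exactly one shift. We fix a shift for which D2 costs at most $2W/K$.

### 5.4 Grids measured by profit

For each $\ell$ we define weights $\nu_\ell$. Every end $a\in E_\ell$ puts $w_a$ on the nearest $\ell$-low point at or to the left of its location. It puts another $w_a$ on the nearest $\ell$-low point at or to the right. Weight on dummy points is discarded. Thus $\sum_\ell\|\nu_\ell\|\le4W$.

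Lay the points out along the real line, in order, as adjacent half-open segments of lengths $\nu_\ell(t)$. Choose $\xi_\ell$ uniformly from $[0,\Delta\rho_1\tau_\ell)$. The *grid of spacing $s$* consists of the points whose segment meets $\xi_\ell+s\mathbb Z$. We use two grids for each class $i$:

- the *coarse grid* $\Psi_{\ell,i}$, of spacing $\Delta\rho_i\tau_\ell$;
- the *fine grid* $\Phi_{\ell,i}$, of spacing $\rho_i\tau_\ell/\Delta$.

Both consist of $\ell$-low points. Both grow with $i$, since $B$ is an integer.

**Rule D3.** Delete $k$ if, for some $\ell$, it has $p_k\le\tau_\ell$ and contains a point of $\Psi_{\ell,i(k)}$.

The run $I_k$ meets this grid with probability at most $\nu_\ell(I_k)/(\Delta\rho_{i(k)}\tau_\ell)$. By (1), the expected cost of D3 is at most
$$\sum_\ell\frac1{\Delta\tau_\ell}\sum_{k\in S:\,p_k\le\tau_\ell}p_k\,\nu_\ell(I_k)
=\sum_\ell\frac1{\Delta\tau_\ell}\sum_t\nu_\ell(t)\sum_{k\in S(t):\,p_k\le\tau_\ell}p_k .$$
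Only $\ell$-low points carry weight, so the innermost sum is at most $M\tau_\ell$ by (2). The total is at most $4MW/\Delta\le W/K$. We fix offsets $\xi_\ell$ that attain this bound.

Next, consider an end $a\in E_\ell$ that is not located in $\Phi_{\ell,i(a)}$. Let $Z_a$ be the cell of this fine grid that contains it. Its segments avoid the lattice, so by (1),
$$p_a\,\nu_\ell(Z_a)\le p_a\rho_{i(a)}\tau_\ell/\Delta\le B\tau_\ell w_a/\Delta . \tag{5}$$
Call $a$ *ordinary* if $Z_a$ contains an $\ell$-low point, and *elevated* otherwise. An ordinary end $a\in E_\ell$ is *crowded* if the ordinary ends $b\in E_\ell$ with $Z_b\supseteq Z_a$ have total demand greater than $\tau_{\ell-1}/8$.

**Rule D4.** Delete $k$ if it has a crowded end.

Let $O_\ell$ be the union of the cells $Z_a$ of the crowded ends in $E_\ell$. An ordinary end $a$ puts at least one of its two weights inside $Z_a$. So the crowded ends in $E_\ell$ have total profit at most $\nu_\ell(O_\ell)$.

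At each point $t\in O_\ell$, the ordinary ends $b\in E_\ell$ with $t\in Z_b$ have total demand greater than $\tau_{\ell-1}/8$. Summing against $\nu_\ell$ and using (5), we get
$$\frac{\tau_{\ell-1}}8\,\nu_\ell(O_\ell)\le\sum_{b\in E_\ell\text{ ordinary}}p_b\,\nu_\ell(Z_b)\le\frac{B\tau_\ell}\Delta\sum_{b\in E_\ell}w_b .$$
We have $\tau_\ell/\tau_{\ell-1}=A^K$, and all ends together have profit $2W$. Hence D4 costs at most $16A^KBW/\Delta=W/K$.

### 5.5 Proof of Theorem 7

The set $R$ and the four rules together cost at most $6W/K$. Define
$$U_i=V_i\cup\bigcup_\ell\Psi_{\ell,i},\qquad G_i=U_i\cup\bigcup_X\big(\Phi_{\ell(X),i}\cap X\big),$$
where $X$ ranges over the cells of $V_i$ and $\ell(X)$ is the level of $X$.

The sets $U_i$ are nested. To see that the $G_i$ are nested, take $t\in\Phi_{\ell,i}\cap X$ with $\ell=\ell(X)$ and $t\notin V_{i+1}$. The cell of $V_{i+1}$ containing $t$ lies inside $X$ and contains the $\ell$-low point $t$. It therefore has level $\ell$ as well, and $t\in G_{i+1}$.

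**Property (a).** Let $v\in U_i$ lie in a task $k\in S'$ with $i(k)\ge i$. If $v\in V_i$, then $p_k>q(v)$ by D1. If $v\in\Psi_{\ell,i}$, then $p_k>\tau_\ell\ge q(v)$ by D3. By (2), there are at most $M$ such tasks.

**Property (b).** A cell $Y$ of $U_i$ lies in a cell of $V_i$, say of level $\ell$. Then $G_i\cap Y=\Phi_{\ell,i}\cap Y$. The run $Y$ avoids $\Psi_{\ell,i}$, whose spacing is $\Delta^2$ times the fine spacing. So $Y$ contains at most $\Delta^2$ points of the fine grid.

**Property (c).** The first inequality holds because $R$ was deleted.

Let $k\in S'$ and $t\in\hat I_k\setminus I_k$. The cell of $G_{i(k)}$ containing $t$ meets $I_k$, so it contains an end $a$ of $k$. This end is loose, and by D2 it belongs to some $E_\ell$. The cell lies in $X_a$ and avoids $\Phi_{\ell,i(a)}$, so $t\in X_a\cap Z_a$. For fixed $t$ and $\ell$, we bound the total demand of the ends that arise in this way.

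*Ordinary ends.* These occur only if $q(t)\ge h(X_a)>\tau_{\ell-1}$. Their runs $Z_a$ are cells of nested grids and all contain $t$, so they form a chain. An end with the smallest of these cells is not crowded, by D4. Hence the total demand is at most $\tau_{\ell-1}/8$.

*Elevated ends.* These occur only if $q(t)>\tau_\ell$. The neighbors of $Z_a$ are $\ell$-low. So all these ends have the same cell $Z$, namely the maximal run around $t$ without $\ell$-low points. Among them, take an end $a$ of largest class $i$. By (3), the neighbors of $X_a$ are $\ell$-low, so $Z\subseteq X_a$. By (4), the total demand is at most
$$\mu_i(X_a)\le\Gamma h(X_a)\le\Gamma\tau_\ell/A=\tau_\ell/8 .$$

Summing over all levels, the total is at most $\frac14\sum_{\ell:\,\tau_\ell<q(t)}\tau_\ell\le q(t)/2$. ∎

## 6 Dynamic programming algorithm

The algorithm processes the classes in order. Of the classes already processed, it remembers only a step function of reserved capacity.

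### 6.1 Rounding the reserved capacity

We first restrict the reserved amounts to a set of polynomial size that does not depend on $S$. Let $\mathcal V$ consist of the numbers $p(F)+zx/(2r)$, where

- $F\subseteq\mathcal T$ and $|F|\le M$;
- $x\in\{0,1,2,4,\dots\}$ and $x\le p(\mathcal T)$;
- $z\in\{0,1,\dots,2r(M+1)\}$.

An *$i$-piece* is a cell of $G_i$ or a single point of $G_i$. The $i$-pieces refine the $(i-1)$-pieces. By Theorem 7(b), each cell of $U_i$ consists of at most $\Theta$ of them.

Let $L_i(t)$ be the total demand of the tasks $k\in S'$ with $i(k)\le i$ and $t\in\hat I_k$, and let $L_0=0$. The function $L_i$ is constant on each $i$-piece.

**Lemma 9.** *There are functions $g_0=0,g_1,\dots,g_r$ with values in $\mathcal V$ such that, for $i\ge1$, $g_i$ is constant on each $i$-piece and*
$$g_i-g_{i-1}\ge L_i-L_{i-1},\qquad g_i\le L_i+\frac i{2r}\,q .$$

*Proof.* We use induction on $i$. In an $i$-piece, take a point $t$ with the smallest value $x=q(t)$. Let $F$ consist of the tasks in $S'(t)$ of class at most $i$ and demand greater than $x$. By (2) and Theorem 7(c), we have $|F|\le M$ and $0\le L_i(t)-p(F)\le(M+\frac12)x$.

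The function $g_{i-1}+L_i-L_{i-1}$ is constant on the piece. By induction, its value lies between $L_i(t)$ and $L_i(t)+(i-1)x/(2r)$. Round it up to the next number of the form $p(F)+zx/(2r)$. This adds at most $x/(2r)$ and gives an element of $\mathcal V$, which we take as the value of $g_i$ on the piece. ∎

Let $S'_{\ge i}$ be the set of tasks of $S'$ of class at least $i$. Lemma 9 and Theorem 7(c) give
$$g_{i-1}(t)+p(S'_{\ge i}(t))\le L_r(t)+q(t)/2\le c(t)\qquad(1\le i\le r+1). \tag{6}$$

### 6.2 Packing one class

We need a knapsack problem with at most $\Theta$ capacity constraints, non-negative sizes, and at most one item per bag. For use in Section 7, we let each bag have one of a fixed number $m$ of owners. The *shortfall* of a set against a vector $\pi\in\mathbb Z_{\ge0}^m$ is $\sum_o\max\{0,\pi_o-\pi'_o\}$, where $\pi'_o$ is the profit of owner $o$ in the set.

The next lemma follows Frieze and Clarke (1984) and is proved in the Appendix.

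**Lemma 10.** *For fixed $\Theta$, $m$ and $K$, one can find in polynomial time:*

1. *a solution with at least $1-1/K$ times the maximum profit;*
2. *given the profit vector $\pi$ of some solution, a solution with shortfall at most $\sum_o\pi_o/K$.*

### 6.3 The recursion

A *state* $(i,Y,F,g)$ consists of

- an index $i\in\{1,\dots,r+1\}$ and a possibly empty run $Y$;
- a set $F$ of at most $2M$ tasks of class at least $i$, from distinct bags;
- a function $g:Y\to\mathcal V$ that is constant on each of at most $\Theta$ runs partitioning $Y$.

The set $F$ represents tasks that have already been selected. A set $T$ *completes* the state if its tasks lie inside $Y$, have class at least $i$, come from distinct bags not used by $F$, and satisfy
$$g(t)+p(F(t))+p(T(t))\le c(t)\quad\text{for all }t\in Y.$$

**Algorithm 1.** Process the states by decreasing $i$, and for equal $i$ by increasing $|Y|$. For each state, generate the candidates below. Store the most profitable candidate that completes the state, if there is one.

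1. *Stop.* The candidate is the empty set.
2. *Cut.* Try every $v\in Y$ and every set $T_0$ of at most $M$ tasks with $v\in I_k\subseteq Y$. Let $Y^-$ and $Y^+$ be the parts of $Y$ to the left and right of $v$. Let $F^\pm$ be the tasks of $F\cup T_0$ that meet $Y^\pm$. If both $(i,Y^\pm,F^\pm,g|_{Y^\pm})$ are states with stored sets $T^\pm$, the candidate is $T_0\cup T^-\cup T^+$.
3. *Pack* (for $i\le r$). Let $F_i$ be the tasks of class $i$ in $F$. Try every partition of $Y$ into at most $\Theta$ runs and every $g':Y\to\mathcal V$ such that $g$ and $g'$ are constant on each run.
   - Use Lemma 10(1) to select a set $T_0$ of class-$i$ tasks inside $Y$, from bags not used by $F$.
   - The constraint for each run is that the tasks of $F_i\cup T_0$ meeting it have total demand at most the value of $g'-g$ on it. Skip the trial if $F_i$ alone violates a constraint.
   - If a set $T'$ is stored for $(i+1,Y,F\setminus F_i,g')$, the candidate is $T_0\cup T'$.

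Return the set stored for the root state $(1,\{1,\dots,N\},\emptyset,0)$.

**Theorem 11.** *On a graded instance, Algorithm 1 returns a feasible set with at least $1-7/K$ times the optimal profit. For fixed $K$ it runs in polynomial time, with exponent $O(M\Theta)$.*

*Proof.* The set $\mathcal V$ has polynomial size with exponent $O(M)$, which gives the bound on the numbers of states and trials. Any set that completes the root state is feasible.

Apply Theorem 7 to an optimal $S$, and put $U_0=\emptyset$ and $U_{r+1}=U_r$. Call $(i,Y,F,g)$ *canonical* if

- $Y$ avoids $U_{i-1}$, and either is empty or has both neighbors in $U_i\cup\{0,N+1\}$;
- $F$ consists of the tasks of $S'_{\ge i}$ that meet $Y$ without lying inside it;
- $g=g_{i-1}|_Y$.

This is indeed a state. Each task of $F$ contains a neighbor of $Y$, so $|F|\le2M$ by Theorem 7(a). The function $g$ has at most $\Theta$ steps by Theorem 7(b).

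The *reference set* of a canonical state consists of the tasks of $S'_{\ge i}$ inside $Y$. We show by induction that every canonical state stores a set with at least $1-1/K$ times the profit of its reference set.

*Base case.* If $Y$ is empty or $i=r+1$, the reference set is empty. The empty set completes the state by (6).

*The run $Y$ contains a point $v\in U_i$.* Cut at $v$, with $T_0$ the reference tasks that contain $v$. There are at most $M$ of them. Both resulting states are canonical, and their reference sets together with $T_0$ partition the present one. So the candidate has enough profit.

It respects the capacities on $Y^\pm$ by induction, and at $v$ by (6). The tasks of $F\cup T_0\subseteq S'$ come from distinct bags. A task of $T^-$ shares no bag with $F^-$. Its run is disjoint from those of all other tasks in $F\cup T_0\cup T^+$, so it shares no bag with them either, because tasks of a bag have a common point. The same holds for $T^+$.

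*The run $Y$ is a cell of $U_i$.* Pack with the partition into $i$-pieces and with $g'=g_i|_Y$. The class-$i$ tasks of $S'$ that meet a piece have total demand $L_i-L_{i-1}\le g_i-g_{i-1}$ on that piece. So the reference tasks of class $i$ form a knapsack solution, and $T_0$ earns at least $1-1/K$ times their profit.

The next state is canonical and accounts for the other reference tasks. The candidate completes the present state, because $g(t)+p(F_i(t))+p(T_0(t))\le g'(t)$ on $Y$ and different classes use different bags.

The root state is canonical with reference set $S'$. The returned profit is therefore at least $(1-1/K)(1-6/K)W$. ∎

*Proof of Theorem 1.* Take $K=\lceil10/\varepsilon\rceil$ and build the instance of Lemma 4. Run Algorithm 1 on each graded instance of Lemma 5, keep the best selected task of each original bag, and return the best resulting EDD schedule. It is admissible, and its approximation ratio is at least $(1-1/K)^3(1-7/K)\ge1-\varepsilon$. Finally, $M\Theta=K^{O(K^2)}$. ∎

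Omitting Lemma 4, the same argument gives a PTAS for Anchored Flow.

## 7 Further fairness criteria

Once the guarantees are met, one may also care how the surplus is divided. We treat two versions of this question.

### 7.1 Agents with several jobs

**Theorem 12.** *Fix $m$ and $\varepsilon\in(0,1/2]$. Let the jobs be divided among $m$ owners with rational targets $\gamma_1,\dots,\gamma_m>0$. In polynomial time one can either find an admissible schedule in which every owner $o$ has total surplus at least $(1-\varepsilon)\gamma_o$, or correctly report that no admissible schedule reaches all targets.*

*Proof.* Take $K=\lceil(16m+3)/\varepsilon\rceil$. In the instance of Lemma 4, replace the profit of each task of owner $o$ by $\min\{nK,\lfloor nKw_k/\gamma_o\rfloor\}$. Discard the tasks of profit zero.

Suppose that some admissible schedule reaches all targets. Then some feasible set $S$ gives each owner a new profit of at least $(1-2/K)nK$. By removing tasks we can also make each owner's profit at most $2nK$, so that $W\le2mnK$. Lemma 5(1) and Theorem 7 remove at most $7W/K$ in total.

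There are now polynomially many vectors of owner profits. Modify Algorithm 1 to store one completing set for each state and each profit vector, and to form candidates from all stored sets. In the packing step, run the procedure of Lemma 10(2) for every vector. Shortfalls are subadditive, so the induction in Theorem 11 gives a set at the root whose shortfall against the profit vector of $S'$ is at most $W/K$.

In this set, each owner has at least $(1-2/K)nK-8W/K\ge(1-(16m+2)/K)nK$. Keeping one task per original bag retains a fraction $1-1/K$ of each owner's profit. The resulting schedule gives owner $o$ a surplus of at least $(1-\varepsilon)\gamma_o$.

It therefore suffices to test all sets stored at the root of the $K$ graded instances, and to report failure if none succeeds. ∎

### 7.2 Lotteries over admissible schedules

With lotteries, the number of targets need not be fixed. We use the decomposition method of Carr and Vempala (2002).

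**Theorem 13.** *Fix $\varepsilon\in(0,1/2]$ and let $\gamma_1,\dots,\gamma_n\ge0$ be rational. In polynomial time one can either find a lottery over admissible schedules with $\mathbb E[s_j]\ge(1-\varepsilon)\gamma_j$ for all $j$, or correctly report that no such lottery has $\mathbb E[s_j]\ge\gamma_j$ for all $j$.*

*Proof.* Apply the ellipsoid method (Grötschel et al., 1988) to the following system in $(y,z)$:
$$y\ge0,\qquad(1-\varepsilon)\,\gamma\cdot y\ge z+1,\qquad s(\sigma)\cdot y\le z\ \text{ for all admissible }\sigma .$$
Given a point that satisfies the first two conditions, run Theorem 1 with the same deadlines and the utilities $y_ju_j$, scaled to integers.

If the returned schedule has $s(\sigma)\cdot y>z$, it supplies a violated constraint. Otherwise every admissible schedule has $s(\sigma)\cdot y\le z/(1-\varepsilon)<\gamma\cdot y$. Then no lottery reaches $\gamma$, and we stop.

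If we never stop in this way, the method finds polynomially many schedules whose constraints already make the system infeasible. By Farkas' lemma, a convex combination of their surplus vectors dominates $(1-\varepsilon)\gamma$. Linear programming finds it. ∎

When the deadlines come from $u_F$, every outcome of this lottery is exactly fair.

## 8 Conclusions

On a single machine without release dates, exact fairness can be combined in polynomial time with nearly all the efficiency that it permits, for arbitrary non-increasing utilities. The setting cannot be enlarged freely. With one nonzero release date, or with two machines, even finding a fair schedule is NP-hard (Nicosia et al., 2026).

Our scheme is not practical. By Theorem 3 its exponent must grow as $\varepsilon$ decreases, unless FPT = W[1], but we do not know whether an exponent polynomial in $1/\varepsilon$ suffices. Another direction is to let guarantees be met partly through a compensation budget, as Nicosia et al. propose. Postponing a compensated job then creates capacity, a possibility that Theorem 7 does not cover.

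## Appendix

### Proof of Theorem 3

Deciding whether a UFP instance has a feasible set of $\kappa$ tasks is W[1]-hard with parameter $\kappa$ (Wiese, 2017). Take a UFP instance with runs $I_k=\{l_k,\dots,r_k\}$ and optimal profit $\mathrm{OPT}$.

Let $H$ be an integer greater than the total demand plus the largest capacity. Put $c(N+1)=0$, and define increasing dates $e_t=tH+c(t)$ for $t=1,\dots,N+1$. We create two kinds of jobs.

- Task $k$ becomes a job of length $p_k$ with deadline $e_{r_k+1}$.
- Each $t$ gives a filler job of length $H-\sum_{k:r_k=t-1}p_k$ with deadline $e_t$.

Let $n$ be the number of jobs. Every job has utility $1$ up to its deadline and $0$ afterwards, except that the job of task $k$ has utility $1+nw_k$ up to date $e_{l_k}$.

The jobs with deadline at most $e_t$ have total length $tH\le e_t$. Hence $u_F=1$, and the fair schedules are those that meet all deadlines. By the EDD criterion, the jobs of a task set $S$ can all earn their higher utility in a fair schedule exactly when $tH+p(S(t))\le e_t$ for all $t$. This says that $S$ is feasible. So the best fair schedule has total utility $n(1+\mathrm{OPT})$.

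Now use unit profits and $\varepsilon=1/(\kappa+2)$. A $(1-\varepsilon)$-approximate fair schedule has total utility greater than $n\kappa$ if and only if $\mathrm{OPT}\ge\kappa$. ∎

### Proof of Lemma 6

Put $f_t(x)=\sum_{k\in S(t)}\min\{p_k,x\}$. Let $q(t)$ be the largest $x\in\{0,1,2,4,\dots\}$ with $f_t(x)\ge Mx/2$.

If $q(t)=0$, then $|S(t)|=f_t(1)<M/2$, and (2) follows. Otherwise, $f_t(x)/x$ is non-increasing, so for $y\ge q(t)$,
$$f_t(y)/y\le f_t(q(t))/q(t)\le f_t(2q(t))/q(t)<M .$$
This implies both parts of (2).

To construct $R$ we adapt the local ratio method of Bar-Noy et al. (2001). Start with $Q=\emptyset$. While some point has positive deficit $q(t)-p(Q(t))$, perform the following round.

1. Take a point $t$ of largest deficit $\delta$.
2. Charge $\alpha\min\{p_k,\delta\}$ to every $k\in S(t)\setminus Q$. Here $\alpha\ge0$ is as large as possible without the accumulated charge of any task exceeding its profit.
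3. Add a fully charged task of $S(t)\setminus Q$ to $Q$.

In each round, $\delta\le q(t)$ and $p(Q(t))<q(t)$. Therefore
$$\sum_{k\in S(t)\setminus Q}\min\{p_k,\delta\}\ge\frac\delta{q(t)}\big(f_t(q(t))-q(t)\big)\ge(M/2-1)\delta=4K\delta .$$
So the round is well defined, and it charges at least $4K\alpha\delta$ in total.

At the end, inspect the tasks of $Q$ in reverse order of insertion, and remove each one whose removal creates no positive deficit. Let $R$ be the remaining set. Then $p(R(t))\ge q(t)$ for all $t$.

Consider a round with data $t,\delta,\alpha$, and let $Q_0$ be the set at its start. When a task $k\in R(t)\setminus Q_0$ was inspected, all of $Q_0\cup R$ was present. Hence there is a point $t_k\in I_k$ at which the other tasks of $R\setminus Q_0$ have total demand below the deficit left by $Q_0$, and thus below $\delta$.

Among these tasks with $t_k\le t$, take one with the largest $t_k$. All the others contain that point, so the sum of $\min\{p_k,\delta\}$ over the whole group is at most $2\delta$. The tasks with $t_k>t$ are handled symmetrically. The round therefore charges at most $4\alpha\delta$ to $R$, which is at most a fraction $1/K$ of its total charge.

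Every task of $R$ is fully charged, and all charges sum to at most $W$. Hence $w(R)\le W/K$. ∎

### Proof of Lemma 10

Let the reference solution be an optimal one in case (1), and one with profit vector $\pi$ in case (2). If it has at most $K(\Theta+m)$ items, enumeration finds it.

Otherwise, guess the set $F$ of its $K(\Theta+m)$ most profitable items. Fix these items and remove the rest of their bags. Also remove every other item whose profit exceeds the smallest profit in $F$.

Consider the linear relaxation, in which the variables of each bag are non-negative and sum to at most one. In case (1), compute a vertex of maximum profit. In case (2), add the $m$ constraints that owner $o$ earns at least $\pi_o$, and compute any vertex. The reference solution shows that the relaxation is feasible.

At most $\Theta+m$ bags contain a fractional variable. Indeed, each such bag can be perturbed in two opposite directions within its own constraints. With more such bags, a non-trivial combination of these perturbations would leave the remaining constraints unchanged, which is impossible at a vertex.

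Each fractional bag carries profit at most $w(F)/(K(\Theta+m))$. Discarding these bags loses at most $w(F)/K$, which is at most $1/K$ of the reference profit. The best outcome over all guesses satisfies the claim. ∎
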